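\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rp}{\mathcal{R}^{\mathrm{plug}}_n}
\newcommand{\Rd}{\mathcal{R}^{\mathrm{dir}}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}

\title{The minimax cost of plug-in estimation for conditional effects on several scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional effects on a binary outcome are often reported on several scales, such as the risk difference (RD), the risk ratio (RR), and the odds ratio (OR). One can derive all of them from a single pair of estimated risk functions, or fit a direct learner for each scale, as proposed by Ge and D\'iaz. We determine how much the first approach can be forced to lose. We assume a known design, $\beta$-H\"older risks in $d$ covariates, and an effect that follows a finite-dimensional linear model on an unknown one of several given scales. For the least favorable set of three smooth scales, the minimax rate among all plug-in estimators is exactly
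\[
\max\bigl\{n^{-1/2},\ n^{-4\beta/(6\beta+d)},\ n^{-3\beta/(3\beta+d)}\bigr\},
\]
and this rate is attainable for every finite set of smooth scales. Plug-in estimators can therefore need $\beta\ge d/2$ to be root-$n$ consistent, while $\beta>d/4$ suffices for direct learners. For $\beta\ge d/6$ the same rate is exact for the RD and OR in a three-arm trial, and exact up to logarithms for mixtures of the RD, log RR and log OR in a two-arm trial. In contrast, the three unmixed scales admit a root-$n$ plug-in estimator in a two-arm trial whenever $\beta>d/4$. The upper bounds come from a procedure that converts arbitrary direct learners into one pair of risk functions. For every $\beta<d/2$ it improves by a power of $n$ on the guarantee of Ge and D\'iaz in this model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The conditional risk difference, risk ratio and odds ratio are functions of the same two conditional risks. An effect that varies simply on one of these scales will usually look complicated on the others, and the analyst seldom knows which scale is the simple one. Estimates derived from one pair of fitted risks are compatible with each other; for instance, they agree about who benefits from treatment. Estimates fitted separately on each scale need not be.

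\citet{gediaz} develop DR- and R-learners that target the conditional OR and RR directly. Their motivation, following \citet{kennedy2023}, is that plug-in estimators can do poorly when the effect is simple and the risks are rough. They bound the root mean squared error of the DR-learners by an oracle term plus the square of the nuisance error. Yet a plug-in SuperLearner is hard to beat in their simulations, and their application appeals to the agreement between scales that a common pair of risks provides. This raises the question of whether direct learners are ever necessary, or whether a carefully constructed pair of risks can serve on every scale.

Existing minimax theory for conditional effects treats one scale at a time. For the risk difference, see \citet{kbrw}, \citet{houli} and \citet{liuneykov}. The EP-learner of \citet{ep} uses plug-in risk functions, but also targets a contrast chosen in advance. Higher-order influence functions improve on first-order methods for a given target \citep{robins2008,robins2017}. Outside causal inference, \citet{bickelritov} study estimators that can be plugged into many functionals, and \citet{jiao} show that plug-in estimators are suboptimal for $L_1$ distances between discrete distributions. The closest result we know is due to \citet{han}. He proves that a single, reasonably accurate estimate of a discrete distribution can be forced to lose a factor $\sqrt{\log n}$ when it must serve all Lipschitz symmetric properties. Like him, we attach a different loss to each hypothesis in a testing argument. In our problem three smooth targets already force a loss by a power of $n$, and we place no restriction on the estimated risks.

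We make two contributions, both for a known design and H\"older risks. First, we prove lower bounds that hold for every plug-in estimator and are beaten by direct learners. The obstruction is that level curves of several effect measures can be statistically indistinguishable while having no common point. Second, we construct an estimator that attains the resulting worst-case rate. This rate has two elbows, at $\beta=d/6$ and $\beta=d/2$. Consequently the guarantee of \citet{gediaz} can be improved by a plug-in estimator whenever $\beta<d/2$. Its threshold $\beta\ge d/2$ for root-$n$ estimation can be lowered by direct learners, but in general not by any plug-in estimator.

Section~\ref{sec:setup} introduces the model. Section~\ref{sec:novel} states the lower bounds and the guarantee for the new estimator, and Section~\ref{sec:results} derives the minimax rates. Section~\ref{sec:example} explains the mechanism in an example, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Materials (Section~\ref{sec:supp}).

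\section{Preliminaries and existing estimators}
\label{sec:setup}

The data are $n$ independent copies of $Z=(X,T,Y)$, with $X\in[0,1]^d$ and $T,Y\in\{0,1\}$. Write $p_t(x)=P(Y=1\mid T=t,X=x)$ and $p=(p_0,p_1)$. We fix $\beta>0$, $L\ge1$ and $c_0\in(0,1/4]$, and assume throughout:
\begin{itemize}
\item[(A1)] The joint density $\pi_t(x)$ of $(X,T)$ is known and lies in $[c_0,1/c_0]$.
\item[(A2)] Each $p_t$ takes values in $[c_0,1-c_0]$ and has $\beta$-H\"older norm at most $L$.
\end{itemize}
The H\"older norm is the largest of the sup norms of the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older seminorms, with exponent $\beta-\lceil\beta\rceil+1$, of the derivatives of that order. A balanced trial with uniform covariates satisfies (A1). We write $\|\cdot\|$ and $\|\cdot\|_4$ for the Lebesgue $L_2$ and $L_4$ norms, and $|\cdot|$ for the Euclidean norm.

A \textit{scale} is a $C^3$ function $m(v_0,v_1)$ on $(0,1)^2$ with $\partial m/\partial v_1>0$. The conditional effect on that scale is the function $m(p):x\mapsto m(p(x))$. The standard examples are
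\[
RD(v)=v_1-v_0,\qquad \log RR(v)=\log\frac{v_1}{v_0},\qquad \log OR(v)=\log\frac{v_1(1-v_0)}{v_0(1-v_1)} .
\]
A family $\M$ of scales is \textit{regular} if, on each compact subset of $(0,1)^2$, the derivatives of $m$ of orders zero to three and $1/(\partial m/\partial v_1)$ are bounded uniformly over $m\in\M$. Every finite family is regular. So is the family $\M_{\mathrm{mix}}$ of convex combinations of $RD$, $\log RR$ and $\log OR$. Families that interpolate between standard scales have a long history \citep[e.g.,][]{aranda}.

We also consider three-arm trials, with $T\in\{0,1,2\}$ and $p=(p_0,p_1,p_2)$. There $m(p)$ denotes the pair of contrasts with control, $(m(p_0,p_1),m(p_0,p_2))$. A trial has two arms unless we say otherwise.

\subsection{Plug-in and direct estimators}

Let $\F$ be a finite-dimensional linear space of bounded functions that contains the constants. Let $\mathcal{P}_m$ be the set of $p$ satisfying (A2) for which $m(p)\in\F$, coordinatewise in the three-arm case. Fix $\alpha\in(0,1/4)$ and define
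\[
\Rp(\M)=\inf\Bigl\{\varepsilon:\ \text{some $\hat p$ has }\sup_{m\in\M}\sup_{p\in\mathcal{P}_m}P\bigl(\|m(\hat p)-m(p)\|>\varepsilon\bigr)\le\alpha\Bigr\}.
\]
Here $\hat p$ is any estimator with coordinates in $(0,1)$. It may use $\M$, $\F$, $\beta$ and the design, and it need not be smooth or close to $p$. This covers the S- and T-learners and the estimator \texttt{DR-P} of \citet{gediaz}, with any regression method. Define $\Rd(\M)$ in the same way, replacing $m(\hat p)$ by a separate estimator $\hat\theta_m$ for each $m$.

Constants $c,C>0$ may change from line to line. They depend only on $d,\beta,L,c_0,\alpha,\F,\M$, and on $k$ and $M$ where these appear.

\subsection{Benchmark rates}

Theorem~2(iii) of \citet{gediaz} bounds the $L_2$ error of a DR-learner by its oracle error plus the squared $L_4$ error of the nuisance estimates. With a rate-optimal first stage and a parametric second stage, this bound has order
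\begin{equation}
\label{eq:dr}
n^{-1/2}+n^{-2\beta/(2\beta+d)}.
\end{equation}
Our results involve two further rates,
\[
r_n=\max\bigl\{n^{-1/2},\ n^{-4\beta/(6\beta+d)},\ n^{-3\beta/(3\beta+d)}\bigr\},
\qquad
s_n=n^{-1/2}+n^{-3\beta/(2\beta+d)}\log^3 n .
\]
The three terms of $r_n$ dominate for $\beta\ge d/2$, for $d/6\le\beta\le d/2$, and for $\beta\le d/6$, respectively. If $\beta\ge d/2$, then $s_n$, $r_n$ and \eqref{eq:dr} all have order $n^{-1/2}$. If $\beta<d/2$, then $s_n$ is smaller than $r_n$, and $r_n$ is smaller than \eqref{eq:dr}, each by a power of $n$.

\section{Novel bounds and estimators}
\label{sec:novel}

\subsection{Lower bounds for all plug-in estimators}

\begin{theorem}[Limits of plug-in estimation]
\label{thm:lower}
For every design satisfying (A1), every $\beta>0$, and all large $n$, the following hold.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{(Three fixed scales.)} There is a family $\M_3$ of three $C^\infty$ scales, not depending on $n$, $d$ or $\beta$, such that $\Rp(\M_3)\ge c\,r_n$. Each of these scales decreases in $v_0$ and vanishes when $v_0=v_1$.
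\item[\textbf{(ii)}] \textbf{(Mixtures of the standard scales.)} $\Rp(\M_{\mathrm{mix}})\ge c\max\{n^{-1/2},n^{-4\beta/(6\beta+d)}\}$.
\item[\textbf{(iii)}] \textbf{(Three arms.)} In a three-arm trial, $\Rp(\{RD,\log OR\})\ge c\max\{n^{-1/2},n^{-4\beta/(6\beta+d)}\}$.
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec:prooflower}, uses only effects that are constant on the relevant scale. The bounds therefore hold for any class of effect functions that contains the constants.

\subsection{A plug-in estimator built from direct learners}

Suppose that direct learners have been fitted on a separate sample. The next result takes them as given and makes no assumption about how they were obtained or about the form of the effects.

\begin{theorem}[Reconciling direct learners]
\label{thm:upper}
Let $m_1,\dots,m_J$ belong to a regular family, let $f_1,\dots,f_J$ be fixed functions with $|f_j|\le M$, and let $\tau_1,\dots,\tau_J$ be given tolerances. Call candidate $j$ \textit{accurate} if $\|f_j-m_j(p)\|\le\tau_j$. Assume that $n/\log(2J)$ exceeds a large constant and that one of the following holds.
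\begin{enumerate}
\item[\textbf{(i)}] \textbf{(General scales.)} The functions $(x,v)\mapsto m_j(v)-f_j(x)$ span a space of dimension at most $k$, and $\tau_j\ge r_{n/\log(2J)}$ for all $j$. The trial may have three arms, in which case each candidate refers to one active arm.
\item[\textbf{(ii)}] \textbf{(The standard scales.)} The trial has two arms, $J=3$, $(m_1,m_2,m_3)=(RD,\log RR,\log OR)$, and $\tau_1=\tau_2=\tau_3\ge s_n$.
\end{enumerate}
Then there is an estimator $\hat p$ with coordinates in $[c_0/2,1-c_0/2]$ such that, for every $p$ satisfying (A2), with probability at least $1-\alpha$,
\[
\|m_j(\hat p)-m_j(p)\|\le C\tau_j\qquad\text{for every accurate $j$.}
\]
\end{theorem}

The proof is in Section~\ref{sec:proofupper}. One may always take $k=J$ in part~(i). Thus, for a fixed number of learners, one pair of risks inherits each of their error bounds down to the level $r_n$, without being told which bounds are valid. This includes the DR-learners of \citet{gediaz} with a nonparametric second stage.

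\section{Results}
\label{sec:results}

\begin{theorem}[Minimax rates]
\label{thm:rates}
Under (A1) and (A2), the following hold for all large $n$.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{(Direct learners.)} $\Rd(\M)\le Cs_n$ for every regular $\M$, with two or three arms.
\item[\textbf{(ii)}] \textbf{(Finite families.)} $\Rp(\M)\le Cr_n$ for every finite $\M$, with two or three arms. Hence $\Rp(\M_3)\asymp r_n$ for every $\beta>0$. In a three-arm trial, $\Rp(\{RD,\log OR\})\asymp r_n$ for $\beta\ge d/6$.
\item[\textbf{(iii)}] \textbf{(Mixtures.)} $\Rp(\M_{\mathrm{mix}})\le Cr_{n/\log n}$. This is optimal up to a logarithmic factor for $\beta\ge d/6$.
\item[\textbf{(iv)}] \textbf{(The standard scales.)} In a two-arm trial, $\Rp(\{RD,\log RR,\log OR\})\le Cs_n$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofrates}. Part~(i) is a routine second-order correction in the manner of \citet{birge} and \citet{robins2008}, included to establish the separation. In each setting of Theorem~\ref{thm:lower}, direct learners beat every plug-in estimator by a power of $n$ when $d/6\le\beta<d/2$. For $\M_3$ they do so for all $\beta<d/2$. Table~\ref{tab:rates} compares the exponents.

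\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$\beta/d$ & $1/12$ & $1/6$ & $1/4$ & $1/3$ & $1/2$\\
\midrule
DR-learner bound \eqref{eq:dr} & $1/7$ & $1/4$ & $1/3$ & $2/5$ & $1/2$\\
Best plug-in estimator, worst three scales (exact) & $1/5$ & $1/3$ & $2/5$ & $4/9$ & $1/2$\\
Second-order direct learner (upper bound) & $3/14$ & $3/8$ & $1/2$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Exponents $a$ in the rate $n^{-a}$. The last row ignores logarithmic factors.}
\label{tab:rates}
\end{table}

\section{Illustrative Example}
\label{sec:example}

We describe the construction for Theorem~\ref{thm:lower}(ii) informally, using level curves in the plane of risks \citep[see][]{kenah}. Let the baseline risk oscillate rapidly around $1/3$ with standard deviation $\delta$, and let the treated risk have mean $2/3$. Three explanations are available.
\begin{enumerate}
\item The RD is constant, and $p(x)$ moves along the line $v_1=v_0+1/3$.
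\item The OR is constant, and $p(x)$ moves along a curve that crosses this line near $v_0=1/3\pm\delta$.
\item The mixture $(1-\delta)RD+\delta\log RR$ is constant, and $p(x)$ moves along a curve that crosses the line near $v_0=1/3$.
\end{enumerate}
Direct learners can report all three constants and need not decide which explanation is right. A plug-in estimator must choose a point, and every point misses one of the curves by order $\delta^2$.

The explanations have essentially the same mean risks. They differ in the covariance of nearby outcomes, by order $\delta^3$. If the oscillations have width $h\asymp\delta^{1/\beta}$, there are about $n^2h^d$ nearby pairs, so the difference cannot be detected while $n^2h^d\delta^6$ is small. This gives $\delta^2\asymp n^{-4\beta/(6\beta+d)}$. For $\M_3$ we can also match the covariances exactly, using skewed oscillations. Detection then needs triples, and the condition $n^3h^{2d}\delta^6\asymp1$ gives the last term of $r_n$.

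\section{Discussion}
\label{sec:discussion}

In the model studied here, a bound of the form ``oracle error plus squared nuisance error'' does not separate direct learners from plug-in estimators, because a suitable plug-in estimator matches or improves it on any finite set of scales. A separation does appear at finer accuracy, and $r_n$ is exactly the accuracy that plug-in estimators can always reach. Whether they can do better depends on how the level curves of the scales meet. For $d/4<\beta<d/2$, the three standard scales can be served at the root-$n$ rate in a two-arm trial. Adding their mixtures, or a third arm, makes this impossible.

The results have several limitations. The upper bounds use a known design and known smoothness; the lower bounds remain valid without this knowledge. Our estimator is built to establish rates, and we have not studied it numerically. For $\beta<d/6$ we determine the exact rate for $\M_3$, but our bounds for the other two settings of Theorem~\ref{thm:lower} do not meet. Finally, we do not claim that $s_n$ is optimal for $\beta\le d/4$.

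\section{Supplementary Materials}
\label{sec:supp}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:prooflower}

\subsubsection{Reduction to curves without a common point}

Suppose we have at most three scales $m_j\in\M$, constants $\theta_j$, and priors on $p$, such that prior $j$ is supported on functions that satisfy (A2) and $m_j(p)\equiv\theta_j$. Let $P_j$ be the law of the sample under prior $j$. Suppose also that
\begin{equation}
\label{eq:reduction}
\mathrm{TV}(P_1,P_j)\le 1/8\ \text{ for all $j$},
\qquad
\max_j|m_j(v)-\theta_j|\ge\eta\ \text{ for every vector of risks $v$}.
\end{equation}
Any $\hat p$ then satisfies $\sum_j\|m_j(\hat p)-\theta_j\|^2\ge\eta^2$, so the events $E_j=\{\|m_j(\hat p)-\theta_j\|>\eta/2\}$ cover the sample space. Hence $\sum_jP_j(E_j)\ge3/4$, and $P_j(E_j)\ge1/4>\alpha$ for some $j$. It follows that $\Rp(\M)\ge\eta/2$.

Two constant risk vectors that differ by $cn^{-1/2}$ in $p_1$, with $m_1=m_2$, give the bound $cn^{-1/2}$ in all three parts. This proves the theorem for $\beta\ge d/2$. Assume from now on that $\beta<d/2$.

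\subsubsection{Indistinguishable random risks}

Fix an integer $K\ge4$. Let $H_k$ be the monic Hermite polynomials for the standard normal law. Let $\zeta_z$, $z\in\mathbb{Z}^d$, be i.i.d.\ bounded variables whose first $2K$ moments are standard normal; Gauss--Hermite quadrature provides such a law. Take a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_z\psi(x-z)^2\equiv1$. For $0<h\le1$ define the bounded random field
\[
G(x)=\sum_z\zeta_z\,\psi(x/h-z).
\]
Bounded variables with normal moments are used similarly by \citet{shen}. Cellwise comparison of two mixtures goes back to \citet{robins2009}. Our cells overlap, so we first reduce to independent cells by changing the field in boundedly many steps. Related lower bounds with design densities bounded away from zero appear in \citet{aronow} and \citet{houli}.

\begin{lemma}
\label{lem:tv}
Let $\bar p$ have coordinates in $[1/4,3/4]$, and let $P,P'$ be the laws of the sample under the priors
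\[
p=\bar p+\sum_{k=1}^Ka_kH_k(G),\qquad p'=\bar p+\sum_{k=1}^Ka_k'H_k(G),
\]
where the vectors $a_k,a_k'$ have norm at most $C_0\delta$. Assume that $\delta$ is small enough and $nh^d\delta^2\le1$. Then, with $C$ depending only on $K,d,c_0,C_0$:
\begin{enumerate}
\item[(a)] if $|a_k-a_k'|\le C_0\delta^2$ for each $k$, then $\mathrm{TV}(P,P')^2\le Cn^2h^d\delta^6$;
\item[(b)] if $a_k'\in\{a_k,-a_k\}$ for each $k$, then $\mathrm{TV}(P,P')^2\le Cn^3h^{2d}\delta^6$.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1 (expansion).}
For a multi-index $\nu$ on $\mathbb{Z}^d$, let $H_\nu=\prod_zH_{\nu_z}(\zeta_z)$. The generating function of the Hermite polynomials and the identity $\sum_z\psi(\cdot-z)^2=1$ give
\[
H_k(G(x))=\sum_{|\nu|=k}\psi_\nu(x)H_\nu,\qquad \psi_\nu(x)=\frac{|\nu|!}{\nu!}\prod_z\psi(x/h-z)^{\nu_z}.
\]
Only indices whose support has $\ell_\infty$-diameter at most one contribute, and boundedly many contribute at each $x$. Group these indices into classes of translates under $6\mathbb{Z}^d$. The number of classes is bounded. We pass from $p$ to $p'$ by changing the coefficient of $\psi_\nu H_\nu$ from $a_{|\nu|}$ to $a'_{|\nu|}$, one class at a time. All intermediate fields are within $C\delta$ of $\bar p$. By the triangle inequality it suffices to treat one such change.

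\medskip
\noindent\textbf{Step 2 (independent cubes).}
Choose a point $z_\nu$ in the support of each $\nu$ in the class, compatibly with translation. Condition on all $(X_i,T_i)$, and on every $\zeta_z$ with $z$ at $\ell_\infty$-distance more than two from all the $z_\nu$. The remaining variables near $z_\nu$ affect the field only in the cube $\{x:|x/h-z_\nu|_\infty<3\}$, and these cubes are disjoint. Outcomes in different cubes are thus conditionally independent. Outcomes outside the cubes are independent of them and have the same law before and after the change.

Fix a cube, containing $N$ observations. The deviations $p_{T_i}(X_i)-\bar p_{T_i}$ before and after the change are
\[
\xi_i=\xi_i^\circ+b_iH_\nu,\qquad \xi_i'=\xi_i^\circ+b_i'H_\nu,
\]
where $b_i,b_i'$ are fixed and $\xi_i^\circ$ is a linear combination of the $H_{\nu'}$ with $\nu'\ne\nu$. Conditionally, $EH_\nu=0$ and $E[H_\nu H_{\nu'}]=0$. For disjoint supports the latter follows from independence. For overlapping supports, none of the variables involved has been conditioned on, and it follows from the matched moments.

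For a set $S$ of observations in the cube, put $d_S=E\prod_{i\in S}\xi_i-E\prod_{i\in S}\xi_i'$. Then $d_S=0$ for $|S|\le1$, and $d_{\{i,j\}}=(b_ib_j-b_i'b_j')EH_\nu^2$, which vanishes in case (b). Let $\ell=2$ in case (a) and $\ell=3$ in case (b). We have $|\xi_i|,|\xi_i'|\le C\delta$, and $|\xi_i-\xi_i'|\le C\delta^2$ in case (a). Therefore, in both cases,
\begin{equation}
\label{eq:ds}
d_S=0\ \text{ for }|S|<\ell,\qquad |d_S|\le C^{|S|}\delta^{3+|S|-\ell}\ \text{ for }|S|\ge\ell .
\end{equation}

\medskip
\noindent\textbf{Step 3 (Hellinger distance).}
Let $E_0$ refer to independent outcomes $Y_i\sim\mathrm{Bernoulli}(\bar p_{T_i})$, and put $\varepsilon_i=(Y_i-\bar p_{T_i})/\{\bar p_{T_i}(1-\bar p_{T_i})\}$. These variables are centered and bounded by four. The likelihood ratios of the two laws on the cube are $\mathcal{L}=E\prod_i(1+\xi_i\varepsilon_i)$ and its analogue $\mathcal{L}'$, where $E$ averages over the unconditioned $\zeta_z$. Thus $\mathcal{L}-\mathcal{L}'=\sum_Sd_S\prod_{i\in S}\varepsilon_i$. The squared Hellinger distance satisfies
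\[
\mathsf{H}^2\le E_0\frac{(\mathcal{L}-\mathcal{L}')^2}{\mathcal{L}}\le\{E_0(\mathcal{L}-\mathcal{L}')^4\}^{1/2}\{E_0\mathcal{L}^{-2}\}^{1/2}.
\]
Jensen's inequality gives $E_0\mathcal{L}^{-2}\le(1+C\delta^2)^N$. For real $a,b$ we have $E_0(a+b\varepsilon_i)^4\le(a^2+Cb^2)^2$. Minkowski's inequality and induction on $N$ then give the usual hypercontractive bound $\{E_0(\mathcal{L}-\mathcal{L}')^4\}^{1/2}\le\sum_SC^{|S|}d_S^2$. By \eqref{eq:ds} and $\binom Ns\le\binom N\ell\binom{N-\ell}{s-\ell}$,
\[
\mathsf{H}^2\le C\delta^6\binom N\ell(1+C\delta^2)^{N-\ell}.
\]
Since $N$ is binomial with success probability at most $Ch^d$, the right side has expectation at most $C\delta^6(nh^d)^\ell\exp(Cnh^d\delta^2)$. Squared Hellinger distance is subadditive over products and jointly convex, and at most $Ch^{-d}$ cubes meet $[0,1]^d$. Hence $\mathrm{TV}^2\le Cn^\ell h^{(\ell-1)d}\delta^6$.
\end{proof}

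We apply the lemma with $\delta=c_1h^\beta$ for a small constant $c_1$, and
\begin{equation}
\label{eq:h}
h=n^{-2/(6\beta+d)}\ \text{ in case (a)},\qquad h=n^{-3/(6\beta+2d)}\ \text{ in case (b)}.
\end{equation}
In both cases $nh^d\delta^2\le1$ and $\mathrm{TV}^2\le Cc_1^6$. The value of $\delta^2$ is $c_1^2n^{-4\beta/(6\beta+d)}$ in case (a) and $c_1^2n^{-3\beta/(3\beta+d)}$ in case (b). Every prior below has the form $\bar p+\delta\Phi(G)$, where $\Phi$ and its derivatives of each fixed order are uniformly bounded on the range of $G$. The perturbation then has H\"older norm at most $C\delta h^{-\beta}=Cc_1$, so (A2) holds for small $c_1$ and large $n$.

\subsubsection{The three constructions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $\chi$ be smooth, equal to one on $[-1/20,1/20]$, and zero outside $(-1/10,1/10)$. Let $(\sigma_j,\sigma_j')$ be $(1,1)$, $(-1,1)$ and $(1,-1)$ for $j=1,2,3$. Writing $t=v_0-1/3$ and $s=\theta-1/3$, define
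\[
F_j(v_0,\theta)=v_0+\theta+\sigma_j\kappa\,\chi(s)\,(t^2-4\sigma_j'ts-2s^2).
\]
Fix $\kappa>0$ so small that both partial derivatives of $F_j$ lie in $[1/2,3/2]$ on $[0,1]\times\mathbb{R}$. Let $m_j(v)$ be the solution $\theta$ of $F_j(v_0,\theta)=v_1$, and let $\M_3=\{m_1,m_2,m_3\}$. These scales are smooth, increase in $v_1$, decrease in $v_0$, and equal $RD$ wherever $|RD-1/3|\ge1/10$.

Take $\theta_j=\theta=1/3+\delta$ for all $j$. If $\max_j|m_j(v)-\theta|=\eta$, then $|v_1-F_j(v_0,\theta)|\le3\eta/2$ for each $j$. Comparing $F_1$ with $F_2$ and with $F_3$ gives
\[
2\kappa|t^2-4t\delta-2\delta^2|\le3\eta,\qquad 8\kappa\delta|t|\le3\eta .
\]
The first inequality when $|t|\le\delta/4$, and the second otherwise, show that $\eta\ge\kappa\delta^2/3$.

We give two sets of priors, both with $p_1=F_j(p_0,\theta)$ and $\bar p=(1/3,2/3+\delta)$. They rest on the identity $H_2^2-4H_2-2=H_4$. First take $p_0=1/3+\delta H_2(G)$ for all $j$. Then
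\[
p_1=2/3+\delta+\delta H_2(G)+\sigma_j\kappa\delta^2\{H_4(G)+4(1-\sigma_j')H_2(G)\},
\]
and Lemma~\ref{lem:tv}(a) applies. Next take $p_0=1/3+\sigma_j'\delta H_2(G)$. Then
\[
p=\bar p+\sigma_j'\,(\delta,\delta)\,H_2(G)+\sigma_j\,(0,\kappa\delta^2)\,H_4(G),
\]
and Lemma~\ref{lem:tv}(b) applies. By \eqref{eq:reduction} and \eqref{eq:h}, the two sets of priors give the second and third terms of $r_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
Use case (a) of \eqref{eq:h}, and choose $K$ so that $\sqrt n\,\delta^{K+1}\to0$.

\medskip
\noindent\textbf{Step 1 (priors along a level curve).}
Let $m\in\M_{\mathrm{mix}}$ and $b\in\{1/3,1/3+\delta\}$. Put $\mu(t)=m(1/3+t,1/3+b+t)$, and suppose that $\mu'(0)=O(\delta)$. Near $(t,\theta)=(0,\mu(0))$, the equation $m(1/3+t,1/3+b+t+w)=\theta$ has a solution
\[
w(t,\theta)=\{\theta-\mu(t)\}\,a(t,\theta),
\]
where $a$ is smooth and bounded below by a positive constant, uniformly in $m$ and $b$. If $\theta=\mu(0)+O(\delta^2)$, the function $g\mapsto w(\delta g,\theta)$ and each of its derivatives are $O(\delta^2)$ on bounded sets. Its Taylor polynomial of degree $K$ has error $O(\delta^{K+1})$, and the mean of this polynomial under the standard normal law is
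\[
a(0,\theta)\{\theta-\mu(0)-\mu''(0)\delta^2/2\}+O(\delta^3).
\]
By continuity, the mean vanishes for some
\begin{equation}
\label{eq:theta}
\theta=\mu(0)+\mu''(0)\delta^2/2+O(\delta^3).
\end{equation}
With this $\theta$, take the prior
\[
p_0=1/3+\delta G,\qquad p_1=1/3+b+\delta G+w(\delta G,\theta).
\]
It satisfies $m(p)\equiv\theta$. Moreover $w(\delta G,\theta)=\sum_{k=1}^Kw_kH_k(G)+O(\delta^{K+1})$ with $w_k=O(\delta^2)$. Dropping the remainder changes the law of the sample by $O(\sqrt n\,\delta^{K+1})=o(1)$ in total variation. By Lemma~\ref{lem:tv}(a), priors of this form with the same $b$ satisfy the first condition in \eqref{eq:reduction}. With three arms, we apply the construction to each active arm, using the same $p_0$.

\medskip
\noindent\textbf{Step 2 (mixtures).}
Take $b=1/3$, $m_1=RD$, $m_2=\log OR$ and $m_3=(1-\delta)RD+\delta\log RR$. Then $\mu_1\equiv1/3$ and
\[
\mu_2(t)=\log\frac{4/9-t^2}{1/9-t^2}=\log4+\tfrac{27}{4}t^2+O(t^4),
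\qquad
\mu_3(t)=\mu_3(0)-\tfrac32\delta t+O(\delta t^2).
\]
So Step~1 applies to all three scales. We claim that the second condition in \eqref{eq:reduction} holds with $\eta=c\delta^2$. Otherwise, along a sequence $\delta\to0$ there are points $v$ with $m_j(v)=\theta_j+o(\delta^2)$ for all $j$. Then $v_1-v_0=1/3+o(\delta^2)$ and $\log OR(v)\to\log4$. On the segment $v_1-v_0=1/3$, the log OR has its unique minimum $\log4$ at $v_0=1/3$, and it diverges near the endpoints. Thus $t=v_0-1/3\to0$, and $\mu_j(t)=\theta_j+o(\delta^2)$. By \eqref{eq:theta}, the case $j=2$ gives $t^2=\delta^2+o(\delta^2)$, whereas $j=3$ gives $t=o(\delta)$. This contradiction proves (ii).

\medskip
\noindent\textbf{Step 3 (three arms).}
Use two priors, one for $RD$ and one for $\log OR$, with $b=1/3$ in arm~1 and $b=1/3+\delta$ in arm~2. For the log OR in arm~2,
\[
\mu(t)=\log\frac{(1+b)^2/4-(t+\delta/2)^2}{(1-b)^2/4-(t+\delta/2)^2}.
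\]
Hence $\mu'(0)=\frac{27}{4}\delta+O(\delta^2)$ and $\mu''(0)/2=\frac{27}{4}+O(\delta)$, and Step~1 applies. Suppose that $(v_0,v_1,v_2)$ matches all four constants to within $o(\delta^2)$. As in Step~2, arm~1 forces $t^2=\delta^2+o(\delta^2)$. Arm~2 then forces $t^2+\delta t=\delta^2+o(\delta^2)$, which is impossible. So \eqref{eq:reduction} holds with $\eta=c\delta^2$, proving (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proofupper}

H\"older balls are nested up to a change of radius, and $r_n\asymp s_n\asymp n^{-1/2}$ for $\beta\ge d/2$. We may therefore assume $\beta\le d/2$ in all upper bounds. The idea is that whenever the level curves of some candidates are far from having a common point, the data can identify an inaccurate candidate among them.

\subsubsection{A certificate for curves without a common point}

Below, $w=(w_0,w_1)$, or $w=(w_0,w_1,w_2)$ with three arms.

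\begin{lemma}
\label{lem:cert}
Let $Q(w)=a+Bw+\gamma w_0^2$ take values in a Euclidean space, and let $\rho>0$. Put
\[
\Delta=\min_{|w|\le\rho}|Q(w)|,\qquad \omega=\inf\{|DQ(w)z|:\ w\text{ arbitrary},\ z_0=1\},
\]
where $DQ$ is the Jacobian. There are vectors $\lambda,W$ such that
\begin{equation}
\label{eq:W}
|W|\max\{|W|,\omega\}\le3\Delta|\gamma|,\qquad |\lambda|\le2\Delta+2\rho|W|,
\end{equation}
and, for all $|w|\le\rho/2$ and all real $t$,
\begin{equation}
\label{eq:cert}
\langle\lambda+Wt,\,Q(w)\rangle\ge\tfrac14\bigl(\Delta^2+|\lambda+Wt|^2\bigr)-2\Delta|\gamma|(t-w_0)^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $\Delta=0$, take $\lambda=W=0$. Otherwise let $\tilde Q(w)=(Q(w),\Delta w/\rho)$, let $w^\circ$ minimize $|\tilde Q|$ over all $w$, and put $A_0=\tilde Q(w^\circ)$. Then $\Delta\le|A_0|\le\sqrt2\Delta$ and $|w^\circ|\le\sqrt2\rho$.

Let $\mathsf{P}$ be the orthogonal projection onto the orthogonal complement of the constant vectors $\partial\tilde Q/\partial w_i$, $i\ge1$. Then $\mathsf{P}\tilde Q(w)$ is the value of $\tilde Q$ of least norm for the given $w_0$. With $s=w_0-w_0^\circ$ we can write
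\[
\mathsf{P}\tilde Q(w)=A_0+A_1s+A_2s^2,\qquad |A_2|\le|\gamma| ,
\]
and this vector has norm at least $|A_0|$ for every $s$. Expanding the square gives
\[
\langle A_0,A_1\rangle=0,\qquad |A_1+A_2s|^2\ge2\kappa\ \text{ for all $s$},\qquad\text{where }\kappa=\max\{0,-\langle A_0,A_2\rangle\}.
\]
Let $A_*$ be the point of least norm among the $A_1+A_2s$. Then $\langle A_*,A_2\rangle=0$, $\langle A_*,A_1\rangle=|A_*|^2\ge2\kappa$, and $|A_*|\ge\omega$. The last inequality holds because $A_*$ is a value of $\mathsf{P}\,\partial\tilde Q/\partial w_0$, and hence of $D\tilde Q(w)z$ with $z_0=1$.

Put $\tilde W=2\kappa A_*/|A_*|^2$, or $\tilde W=0$ if $\kappa=0$. Both $|\tilde W|^2$ and $|\tilde W|\omega$ are at most $2\kappa$, and $\kappa\le\sqrt2\Delta|\gamma|$. Let $s'=t-w_0^\circ$ and $\tilde\Lambda=A_0+\tilde Ws'$. Since $\tilde\Lambda$ lies in the range of $\mathsf{P}$,
\begin{align*}
\langle\tilde\Lambda,\tilde Q(w)\rangle
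&=|A_0|^2+s'\langle\tilde W,A_0\rangle+\langle A_0,A_2\rangle s^2+2\kappa ss'\\
&\ge|A_0|^2+s'\langle\tilde W,A_0\rangle+\kappa s'^2-\kappa(s-s')^2\\
&\ge\tfrac12|A_0|^2+\tfrac12|\tilde\Lambda|^2-\kappa(t-w_0)^2 .
\end{align*}
Let $\lambda+Wt$ be the block of $\tilde\Lambda$ that corresponds to $Q$. When $|w|\le\rho/2$, the other block contributes at most $|\tilde\Lambda|\Delta/2\le(|\tilde\Lambda|^2+\Delta^2)/4$ to the inner product. This proves \eqref{eq:cert}. The bounds on $\tilde W$, $A_0$ and $w^\circ$ give \eqref{eq:W}.
\end{proof}

When $Q$ depends on $x$, we select the lexicographically smallest minimizers, so that all these objects are measurable in $x$.

\subsubsection{A pilot estimator and quadratic functionals}

Split the data into groups of size $N$, and let $\PP^{(i)}$ denote the average over group $i$. Let $\Pi_l$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$ on the dyadic cubes of side $2^{-l}$. Its kernel $\Pi_l(x,x')$ is bounded by $C2^{ld}$ and vanishes unless $x$ and $x'$ share a cube. Set
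\[
\epsilon=N^{-\beta/(2\beta+d)},\qquad \rho=\epsilon\log N,\qquad l_0=\lfloor\beta^{-1}\log_2(1/\epsilon)\rfloor .
\]
The pilot estimator is $q_t(x)=\PP^{(0)}[\Pi_{l_0}(x,X)I(T=t)Y/\pi_t(X)]$, and its error is $u=p-q$. Its bias and standard deviation are $O(\epsilon)$ uniformly in $x$. Rosenthal's inequality gives $E\|u\|_4^4\le C\epsilon^4$. Bernstein's inequality for the local polynomial coefficients gives $\|u\|_\infty\le C\epsilon\sqrt{\log N}$ with probability tending to one. Thus, for large $N$, with probability at least $1-\alpha/2$,
\begin{equation}
\label{eq:pilot}
\|u\|_4\le C\epsilon,\qquad \|u\|_\infty\le\rho/2,\qquad \|u-\Pi_lu\|_\infty\le C2^{-l\beta}\ \text{ for }l\ge l_0 .
\end{equation}
The last bound holds because $u-\Pi_lu=p-\Pi_lp$. We condition on the pilot and assume \eqref{eq:pilot}. Outside this event, the final estimator is truncated to the required range, or set to $1/2$ if its construction fails.

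Let $U$ have coordinates $U_t=I(T=t)\{Y-q_t(X)\}/\pi_t(X)$. This is the correction term in the pseudo-outcomes of \texttt{DR-P}, divided by the covariate density. For a fixed vector function $\varphi$,
\begin{equation}
\label{eq:linear}
\PP^{(i)}[\varphi(X)^\top U]\ \text{ has mean }\int\varphi^\top u\ \text{ and variance at most }C\|\varphi\|^2/N .
\end{equation}
Define $\hat u_l^{(i)}(x)=\PP^{(i)}[\Pi_l(x,X)U]$. It has mean $\Pi_lu(x)$ and variance at most $C2^{ld}/N$. Also $\int\varphi^\top\hat u_l^{(i)}=\PP^{(i)}[(\Pi_l\varphi)(X)^\top U]$, which has variance at most $C\|\varphi\|^2/N$ by \eqref{eq:linear}.

The following is a standard split-sample quadratic estimator \citep[compare][]{robins2008,newey}. We write $Q(u)$ for the function $x\mapsto Q(x,u(x))$.

\begin{lemma}
\label{lem:quad}
Let $Q(x,w)=a(x)+b(x)^\top w+w^\top\Gamma(x)w$ have coefficients bounded by $C$, with $\Gamma$ symmetric. For $g\in L_2$ and $l\ge l_0$, define
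\[
\hat L_l(g,Q)=\int ga+\PP^{(3)}\bigl[\{gb+2g\Gamma\hat u_l^{(2)}\}(X)^\top U\bigr]-\int g\,(\hat u_l^{(2)})^\top\Gamma\,\hat u_l^{(3)} .
\]
Its mean is $\int gQ(u)-\int g\,(u-\Pi_lu)^\top\Gamma(u-\Pi_lu)$, and its variance is at most $C\|g\|^2(N^{-1}+2^{ld}N^{-2})$.
\end{lemma}

\begin{proof}
The mean follows from \eqref{eq:linear} and independence of the groups. Given group~2, the estimator is a constant plus $\PP^{(3)}[\varphi^\top U]$, where $\varphi=gb+2g\Gamma\hat u_l^{(2)}-\Pi_l(g\Gamma\hat u_l^{(2)})$. We have $E\|\varphi\|^2\le C\|g\|^2(1+2^{ld}/N)$, which bounds the expected conditional variance by \eqref{eq:linear}. The conditional mean is a constant plus $\int\{g\Gamma(2u-\Pi_lu)\}^\top\hat u_l^{(2)}$, whose variance is at most $C\|g\|^2/N$.
\end{proof}

In particular, choosing $2^{ld}\asymp\max\{N,N^{2d/(4\beta+d)}\}$ estimates $\int gQ(u)$ with root mean squared error at most
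\begin{equation}
\label{eq:second}
C\|g\|\,\bigl(N^{-1/2}+N^{-4\beta/(4\beta+d)}\bigr)\le C\|g\|\,s_N .
\end{equation}

\subsubsection{Construction and analysis of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Use one group for the pilot and $B$ further triples of groups, where $B$ is the least odd integer above $8\log(2kJ^k/\alpha)$. Then $N\asymp n/\log(2J)$. Write $r=r_N$. Multiplying the tolerances by a constant, we may assume $\tau_j\ge r$. For large $N$ we have $\rho^3\le r\le\epsilon^2$. Let
\[
l_*=\lfloor(2\beta)^{-1}\log_2(1/r)\rfloor\ge l_0,\qquad V=2^{l_*d}\le r^{-d/(2\beta)} ,
\]
so that $2^{-2l_*\beta}\asymp r$. The three terms of $r$ give, in order, the first three of the inequalities
\begin{equation}
\label{eq:rates}
N^{-1}\le r^2,\qquad V\le N^2r^3,\qquad V^2\le N^3r^3,\qquad \epsilon^2\le CNr^3 .
\end{equation}
The fourth follows from the second and $\epsilon^2\asymp2^{l_0d}/N\le V/N$.

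\medskip
\noindent\textbf{Step 1 (quadratic residuals).}
Put $R_j(x,w)=m_j(q(x)+w)-f_j(x)$. We construct polynomials
\[
Q_j(x,w)=a_j(x)+b_j(x)^\top w+\gamma_j(x)w_0^2
\]
with bounded coefficients such that, for $|w|\le\rho$,
\begin{equation}
\label{eq:equiv}
|Q_j|\le C(|R_j|+\rho^3),\qquad |R_j|\le C(|Q_j|+\rho^3).
\end{equation}
Let $\eta_0>0$ be a small constant. If $|R_j(x,0)|>\eta_0$, then $|R_j|\asymp1$ on the ball, and we take $Q_j=1$. Otherwise, regularity and the implicit function theorem show that the level set $\{m_j=f_j(x)\}$ is a graph $v_1=\phi_j(v_0)$ over a fixed neighborhood of $q_0(x)$. The function $\phi_j$ has three bounded derivatives, and $|m_j(v)-f_j(x)|\asymp|v_1-\phi_j(v_0)|$ near $q(x)$. We then take
\[
Q_j=q_1+w_1-\phi_j(q_0)-\phi_j'(q_0)w_0-\tfrac12\phi_j''(q_0)w_0^2 .
\]
For a candidate that refers to arm~2, replace $q_1+w_1$ by $q_2+w_2$.

If $j$ is accurate, then $\|Q_j(u)\|\le C\tau_j$ by \eqref{eq:equiv}. As $Q_j(u)$ is bounded and $|Q_j(u)-a_j|\le C|u|$, it follows that $\|a_j\|_4\le C_1(\epsilon+\sqrt{\tau_j})$ for a known constant $C_1$. Discard the candidates that violate this inequality. Every remaining candidate, accurate or not, satisfies
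\begin{equation}
\label{eq:screen}
\|Q_j(u)\|_4\le C(\epsilon+\sqrt{\tau_j}).
\end{equation}

\medskip
\noindent\textbf{Step 2 (conflicting sets).}
Let $S$ be a nonempty set of at most $k$ remaining candidates. At each $x$, apply Lemma~\ref{lem:cert} to $Q_S=(Q_j/\tau_j)_{j\in S}$, whose quadratic coefficient has norm at most $C/r$. This gives known functions $\Delta,\lambda,W$ of $x$. Call $S$ \textit{conflicting} if $\|\Delta\|>D_0$, where $D_0\ge1$ is a constant chosen in Step~4. For such a set, define the unknown quantities
\[
g=\lambda+W\,\Pi_{l_*}u_0,\qquad D^2=\|\Delta\|^2+\|g\|^2,\qquad \Theta_j=\frac1{\tau_j}\int g_j\,Q_j(u)\quad(j\in S).
\]
Integrate \eqref{eq:cert} with $w=u(x)$ and $t=\Pi_{l_*}u_0(x)$, noting that $(t-w_0)^2\le Cr$. Together with the Cauchy--Schwarz inequality, this yields
\begin{equation}
\label{eq:signal}
\sum_{j\in S}\Theta_j\ge\tfrac14D^2-CD,\qquad \Theta_j\le CD\ \text{ if $j$ is accurate}.
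\end{equation}
Also, \eqref{eq:W} gives $|W|^2\le C\Delta/r$. Since $D\ge1$,
\begin{equation}
\label{eq:W4}
\|W\|\le\|W\|_4\le CD/\sqrt r .
\end{equation}

\medskip
\noindent\textbf{Step 3 (estimating $\Theta_j$).}
We show that one triple of groups estimates $\Theta_j$ with root mean squared error at most $CD$. The functional is cubic in $u$. We pair coarser components of one factor with finer resolutions of the others, an idea used by \citet{kp} and \citet{robins2017}.

Let $\hat v_l$ be the control coordinate of $\hat u_l^{(1)}$. Put
\[
\hat g^{\,l_0}=\lambda_j+W_j\hat v_{l_0},\qquad \hat g^{\,l}=W_j(\hat v_l-\hat v_{l-1})\ \text{ for }l_0<l\le l_* ,
\]
and let $g^l=E\hat g^{\,l}$, so that $\sum_lg^l=g_j$. Write $i=l_*-l$. By \eqref{eq:pilot} and \eqref{eq:W4},
\begin{equation}
\label{eq:layers}
\|g^l\|\le CD\,2^{i\beta},\qquad \{E\|\hat g^{\,l}-g^l\|^2\}^{1/2}\le CD\,2^{-id/2}\{V/(rN)\}^{1/2}.
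\end{equation}
For $l=l_0$, the first bound follows from $g^{l_0}=g_j-\sum_{l>l_0}g^l$. With $l'=l_*+\lceil2i/3\rceil$, define
\[
\hat\Theta_j=\frac1{\tau_j}\sum_{l=l_0}^{l_*}\hat L_{l'}(\hat g^{\,l},Q_j).
\]
Applying Lemma~\ref{lem:quad} conditionally on group~1, we can write $\tau_j(\hat\Theta_j-\Theta_j)=I_1-I_2+I_3$. Here
\[
I_1=\int W_j(\hat v_{l_*}-\Pi_{l_*}u_0)\,Q_j(u),\qquad I_2=\sum_l\int\hat g^{\,l}\gamma_j(u_0-\Pi_{l'}u_0)^2 ,
\]
and $I_3$ is the deviation of $\tau_j\hat\Theta_j$ from its conditional mean. We bound the root mean square of each term.

For $I_1$, we use \eqref{eq:linear}, \eqref{eq:screen} and \eqref{eq:W4}, and then \eqref{eq:rates}, to obtain the bound
\[
CN^{-1/2}\|W\|_4\|Q_j(u)\|_4\le CD\,\frac{\epsilon+\sqrt{\tau_j}}{\sqrt{Nr}}\le CD\,(r+\sqrt{r\tau_j})\le CD\tau_j .
\]

In $I_2$ we have $(u_0-\Pi_{l'}u_0)^2\le Cr2^{-4i\beta/3}$. By \eqref{eq:layers}, the mean of the $l$th term is at most $CDr2^{-i\beta/3}$ in absolute value. By \eqref{eq:linear} and \eqref{eq:W4}, its standard deviation is at most $CD(r/N)^{1/2}2^{-4i\beta/3}$. Summing over $l$ gives the bound $CDr$.

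For $I_3$, Lemma~\ref{lem:quad}, \eqref{eq:layers} and Minkowski's inequality give the bound
\[
CD\sum_{i=0}^{l_*-l_0}\Bigl\{2^{i\beta}+2^{-id/2}\sqrt{\frac V{rN}}\Bigr\}\Bigl\{\frac1{\sqrt N}+2^{id/3}\frac{\sqrt V}N\Bigr\}
\le CD\Bigl\{\frac{y^\beta}{\sqrt N}+\frac{y^{\beta+d/2}\sqrt V}N+\frac{\sqrt V}{N\sqrt r}+\frac V{\sqrt{rN^3}}\Bigr\},
\]
where $y=2^{l_*-l_0}$. Now $y^\beta\le C\epsilon/\sqrt r$ and $y^{2\beta+d}\le CV/(rN)$. By \eqref{eq:rates}, each of the four terms in the last braces is at most $Cr$. Since $r\le\tau_j$, we conclude that $E(\hat\Theta_j-\Theta_j)^2\le CD^2$.

\medskip
\noindent\textbf{Step 4 (discarding candidates).}
Replace $\hat\Theta_j$ by its median over the $B$ triples. By Chebyshev's and Hoeffding's inequalities, the median is within $CD$ of $\Theta_j$ except with probability $e^{-B/8}$. There are at most $kJ^k$ pairs $(S,j)$, so this holds for all of them with probability at least $1-\alpha/2$.

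For each conflicting set $S$, discard a member $j$ that maximizes $\hat\Theta_j$. By the first part of \eqref{eq:signal}, this member has $\Theta_j\ge D^2/(4k)-CD$. Since $D>D_0$, the second part shows that it is not accurate, provided $D_0$ is large enough. Hence every accurate candidate survives, and no set of survivors is conflicting.

\medskip
\noindent\textbf{Step 5 (choosing the risks).}
Consider the functions $(m_j-f_j)/\tau_j$ of the survivors. If there are none, or all are zero, take $\hat p=q$. Otherwise choose among them a basis $S$ of their span with maximal absolute determinant \citep[a barycentric spanner;][]{awerbuch}. Then $|S|\le k$. By Cramer's rule, each survivor's function is a linear combination of those in $S$ with coefficients in $[-1,1]$.

Let $\hat w(x)$ minimize $|Q_S(x,w)|$ over $|w|\le\rho$, and set $\hat p=q+\hat w$. This is within $2\rho$ of $p$, so it lies in the required range. Since $S$ is not conflicting, \eqref{eq:equiv} gives $\|m_j(\hat p)-f_j\|\le C\tau_j$ for $j\in S$. The same bound, with $C$ multiplied by $k$, then holds for every survivor. For accurate $j$, the triangle inequality completes the proof.
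\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Let $\tau$ be the common tolerance and take $k=3$. Now $N\asymp n$ and $\rho^3\le s_N\le C\tau$. Construct the $Q_j$ as in Step~1, discarding no candidate, and apply Lemma~\ref{lem:cert} only to $S=\{1,2,3\}$. We claim that the quantities in the lemma satisfy, at each $x$,
\begin{equation}
\label{eq:transversal}
|\gamma|\le C(\Delta+\omega).
\end{equation}
The claim is homogeneous, so we may omit the factor $1/\tau$ in checking it. If some $Q_j$ is the constant one, then $\Delta\ge1$ and the claim is clear. Otherwise the level curves are given by
\[
\phi_1(v)-v=f_1,\qquad \phi_2(v)-v=(e^{f_2}-1)v,\qquad \phi_3(v)-v=\frac{(e^{f_3}-1)v(1-v)}{1+(e^{f_3}-1)v}.
\]
Only the third is curved, so $|\gamma|\le C|f_3|$. The slopes of the first two differ by $e^{f_2}-1$, so $\omega\ge c|f_2|$. For $|w|\le\rho$ we have $|Q_2-Q_3|\ge(c-C\rho)|f_3|-C|f_2|$, so $|f_3|\le C(\Delta+|f_2|)$. These bounds prove \eqref{eq:transversal}.

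Combining \eqref{eq:transversal} with \eqref{eq:W}, separately for $\omega\ge\Delta$ and $\omega<\Delta$, gives $|W|+|\lambda|\le C\Delta$. If $S$ is conflicting, put
\[
D=\|\Delta\|,\qquad \Theta_j=\frac1\tau\int(\lambda_j+W_ju_0)\,Q_j(u).
\]
Then \eqref{eq:signal} holds, by \eqref{eq:cert} with $t=w_0$. Up to a term of size $C\Delta\rho^3$, the integrand is $\Delta$ times a quadratic in $u$ with known bounded coefficients. By \eqref{eq:second}, we can estimate $\Theta_j$ with root mean squared error $CDs_N/\tau\le CD$. As in Step~4, we can therefore discard an inaccurate candidate.

To treat the remaining sets, note that $Q_S$ for $|S|\le2$ admits constant multipliers, as follows. Put $\Delta=\min_{|w|\le\rho}|Q_S(x,w)|$, and strengthen \eqref{eq:pilot} to $\|u\|_\infty\le c_2\rho$ for a small constant $c_2$, which is allowed for large $N$. We construct $\lambda$ with $|\lambda|\le C\Delta$ and $\langle\lambda,Q_S(w)\rangle\ge c\Delta^2$ for $|w|\le c_2\rho$. Take $\lambda=0$ where $\Delta=0$.
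\begin{itemize}
\item If $\max_{j\in S}|a_j|>\rho/4$, let $j$ attain the maximum. On $|w|\le c_2\rho$, the polynomial $Q_j$ has constant sign and $|Q_j|\ge|a_j|/2\ge c\tau\Delta$. Take $\lambda$ to be $\pm\Delta$ times the $j$th coordinate vector.
\item Otherwise each $Q_j$, $j\in S$, is $w_1$ minus a function of $w_0$, and for each $|w_0|\le c_2\rho$ it has a zero in the ball $|w|\le\rho$. If $|S|=1$, then $\Delta=0$. If $S=\{i,j\}$, then $Q_i-Q_j$ depends only on $w_0$, and evaluating it at the zero of $Q_j$ gives $|Q_i-Q_j|\ge\tau\Delta$ for $|w_0|\le c_2\rho$. It thus has constant sign there, and we take $\lambda=\pm\Delta(1,-1)$.
\end{itemize}
With $W=0$ and $D=\|\Delta\|$, we again obtain \eqref{eq:signal}, with $c$ in place of $1/4$, and \eqref{eq:second} again estimates each $\Theta_j$ to within $CD$. Steps~4 and~5 now apply to all nonempty subsets of $\{1,2,3\}$ and complete the proof.
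\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
\label{sec:proofrates}

\begin{proof}
\noindent\textbf{Proof of (i).}
Use a fixed number of groups, so that $N\asymp n$. Let $\{g_i\}$ be an orthonormal basis of $\F$, and let $Q^m(x,w)$ be the second-order Taylor polynomial of $w\mapsto m(q(x)+w)$. With $l$ as in \eqref{eq:second}, put
\[
\hat\theta_m=\sum_i\hat L_l(g_i,Q^m)\,g_i .
\]
On the event \eqref{eq:pilot} we have $|m(p)-Q^m(u)|\le C\rho^3\le Cs_N$. By \eqref{eq:second} and Chebyshev's inequality, with probability at least $1-\alpha$ the estimator $\hat\theta_m$ is within $Cs_n$ of the projection of $m(p)$ onto $\F$. This holds for every $p$ satisfying (A2). For $p\in\mathcal{P}_m$ the projection is $m(p)$ itself. With three arms, we treat the two contrasts separately.

\medskip
\noindent\textbf{Proof of (ii) and (iv).}
Compute the estimators from part~(i) on half of the sample, and truncate them at a bound for $|m(p)|$. On the other half, apply Theorem~\ref{thm:upper}(i) with $k=J$ and tolerances $Cr_n$ for part~(ii), or Theorem~\ref{thm:upper}(ii) with tolerance $Cs_n$ for part~(iv). Use failure probability $\alpha/2$ at each stage. If $p\in\mathcal{P}_m$, the candidates for $m$ are accurate with probability at least $1-\alpha/2$, which gives the upper bounds. The matching lower bounds are those of Theorem~\ref{thm:lower}.

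\medskip
\noindent\textbf{Proof of (iii).}
The estimator $\hat\theta_m$ is linear in $m$. With probability at least $1-\alpha/2$, the estimators for $RD$, $\log RR$ and $\log OR$, computed on half of the sample, are all within $Cs_n$ of the corresponding projections. The same then holds for every mixture. On this event the estimators are uniformly bounded, because $\F$ is a finite-dimensional space of bounded functions.

Take a grid of mixture weights with mesh $1/n$. It gives $J\le Cn^2$ candidates $(m_j,\hat\theta_{m_j})$, and the functions $m_j-\hat\theta_{m_j}$ span a space of dimension at most three. Apply Theorem~\ref{thm:upper}(i) to the other half of the sample, with $k=3$ and tolerances $Cr_{n/\log n}$. Let $p\in\mathcal{P}_m$, and let $m_j$ be a grid point nearest to $m$. Then $|m_j-m|\le C/n$ on $[c_0/2,1-c_0/2]^2$, so candidate $j$ is accurate and
\[
\|m(\hat p)-m(p)\|\le\|m_j(\hat p)-m_j(p)\|+C/n\le Cr_{n/\log n}.
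\]
Theorem~\ref{thm:lower}(ii) gives the lower bound.
\end{proof}

\end{document}
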